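\documentclass[12pt]{article}
\usepackage{natbib}
\bibpunct[,]{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\bt}{\tilde{\beta}}
\newcommand{\QS}{\mathrm{QS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\minimize}{minimize}

\title{\bf Risk Inflation of Norm Penalties over Ridge Regression and the Optimality of Quasi-Spherical OSCAR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-spherical OSCAR (QS-OSCAR) is the sorted $L_1$ penalty (SLOPE) whose unit ball has the smallest ratio $\rho_p$ of circumradius to inradius. It was proposed in the hope that it would predict like ridge regression while fusing the $p$ coefficients into few groups. This study proves both properties for every design matrix and shows that the weights are optimal for prediction. Under a Gaussian prior, the prediction risk of QS-OSCAR is at most $(1+\rho_p)/2$ times the Bayes risk, and its expected number of groups is $1+O(\rho_p d)$, where $d$ denotes the degrees of freedom of ridge regression. For $p\le 10^4$, these bounds are $1.41$ and $1+2.73d$. The worst-case distance from a SLOPE path to the ridge fit is computed exactly, and only QS-OSCAR minimizes it. For an arbitrary norm penalty, the worst-case ratio to the Bayes risk is determined up to universal constants by the inradii of the projections of the unit ball. The ratio is polynomial in $p$ for the OSCAR and Benjamini--Hochberg weights. Its infimum over all SLOPE weights is asymptotic to $(\gamma/4)\sqrt{\log p}$, with an explicit $\gamma\approx 0.90$, and QS-OSCAR attains this value.
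\end{abstract}

\section{Introduction}
This study asks which penalties can replace ridge regression. Ridge regression is the standard method when many correlated predictors each have a small effect, and it is the Bayes rule under a Gaussian prior. However, it returns $p$ distinct coefficients even when its degrees of freedom $d$ are far smaller than $p$. One would like a penalty that predicts almost as well and leaves only about $d$ free parameters.

A natural candidate is SLOPE \citep{bogdan2015,zeng2014}. For a response $y\in\R^n$ and a design $X\in\R^{n\times p}$, it is the case $N=J_\lambda$ of the problem
\begin{equation}\label{path}
\minimize_{\beta\in\R^p}\ \ \frac12\|y-X\beta\|^2+\eta N(\beta),\qquad \eta\ge0,
\end{equation}
where $J_\lambda(\beta)=\sum_i\lambda_i|\beta|_{[i]}$, the numbers $|\beta|_{[1]}\ge\dots\ge|\beta|_{[p]}$ are the sorted absolute coefficients, and $\lambda_1\ge\dots\ge\lambda_p\ge0$ with $\lambda_1>0$. The solutions contain groups of coefficients with a common absolute value. Linearly decreasing weights give OSCAR \citep{bondell2008}, and the whole solution path can be computed exactly \citep{nomura2020,dupuis2024}.

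\citet{nomura2020} introduced the quasi-spherical OSCAR (QS-OSCAR) weights
\[
\lambda^{\QS}_i=\sqrt i-\sqrt{i-1}
\]
and proved that they minimize the ratio of the circumradius to the inradius of the unit ball. From this fact and from simulations, he suggested that QS-OSCAR may act like $L_2$ regularization while also reducing dimension. No statistical guarantee was given, and it was not shown that the ratio of the radii matters for estimation.

The available theory addresses other settings. Minimax results for SLOPE assume sparsity and a well-behaved design \citep{su2016,bellec2018slope}. The grouping results of \citet{figueiredo2014} concern nearly identical columns, and the general bound on the number of groups is the rank of $X$ \citep{schneider2022}. \citet{wang2019} compared SLOPE with ridge regression for Gaussian designs. Comparisons with ridge regression that hold for all designs are known for principal component regression \citep{dhillon2013} and gradient flow \citep{ali2019}. Both are linear methods that act separately on the singular directions of $X$, which SLOPE does not.

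This study confirms Nomura's suggestion and solves the corresponding problem for all norms. Let $\Pi(N)$ be the largest ratio, over all designs, of the optimally tuned risk of \eqref{path} to the Bayes risk under a Gaussian prior. Section~2 shows that the ratio of the radii determines exactly how close a SLOPE path is guaranteed to come to the ridge fit (Theorem~\ref{t1}). It then gives explicit bounds on the risk and on the number of groups (Theorem~\ref{t2}). Section~3 determines $\Pi(N)$ up to universal constants for every norm $N$ (Theorem~\ref{t3}). Section~4 proves that
\[
\inf_\lambda\Pi(J_\lambda)\sim\Pi(J_{\lambda^{\QS}})\sim\frac{\gamma}{4}\sqrt{\log p}
\]
(Theorem~\ref{t4}), whereas the usual weight sequences lose a power of $p$.

\section{Ridge regression and the solution path of SLOPE}
This section identifies a point on the solution path that is close to the ridge fit and has few groups. No condition is imposed on $n$ or on the rank of $X\neq0$.

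\subsection{Notation}
Let $N$ be a norm on $\R^p$ with dual norm $N^*$. A vector $\bh=\bh(\eta)$ with residual $r=y-X\bh$ solves \eqref{path} if and only if
\begin{equation}\label{kkt}
N^*(X^\top r)\le\eta,\qquad \ip{r}{X\bh}=\eta N(\bh).
\end{equation}
The fit $X\bh(\eta)$ is unique. For $\nu>0$, let $\bt_\nu$ be a solution of
\begin{equation}\label{square}
\minimize_{\beta\in\R^p}\ \ \|y-X\beta\|^2+\nu N(\beta)^2 .
\end{equation}
It solves \eqref{path} with $\eta=\nu N(\bt_\nu)$, so \eqref{square} is a rule for selecting a point on the path. For SLOPE, $K(\beta)$ denotes the number of distinct nonzero values among $|\beta_1|,\dots,|\beta_p|$. If \eqref{square} has several solutions, we take one with the smallest $K$.

Let $\rho(N)$ be the ratio of the maximum to the minimum of $N$ on the unit sphere. Put $\Lambda_k=\sum_{i\le k}\lambda_i$ and $T_k(z)=\sum_{i\le k}|z|_{[i]}$. Then $J_\lambda^*(z)=\max_kT_k(z)/\Lambda_k$ \citep{zeng2014}. By Theorem~2 of \citet{nomura2020} and its proof, the maximum and minimum of $J_\lambda$ on the unit sphere are $\|\lambda\|$ and $\min_k\Lambda_k/\sqrt k$, and
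\begin{equation}\label{nomura}
\rho(J_\lambda)\ge\rho_p:=\|\lambda^{\QS}\|,\quad\text{with equality if and only if }\lambda\propto\lambda^{\QS}.
\end{equation}
Since $\lambda_i^{\QS}=\int_{i-1}^i(4t)^{-1/2}\,dt$, we have $\frac14\log p\le\rho_p^2\le1+\frac14\log p$.

The statistical model is $y=f+w$, where $w\sim\mathcal N(0,\sigma^2I)$. Consider ridge regression with penalty $\mu\|\beta\|^2$. Replacing $(X,y,\beta)$ by $(X/\sqrt\mu,\,y/\sigma,\,\sqrt\mu\beta/\sigma)$ only reparametrizes the path, so we take $\sigma=\mu=1$. The ridge estimator and its degrees of freedom are
\[
b=(X^\top X+I)^{-1}X^\top y,\qquad d=\tr\{X^\top X(X^\top X+I)^{-1}\}.
\]
Note that $X^\top(y-Xb)=b$. For a fixed $f\in\R^n$, the usual oracle bound for ridge regression is
\begin{equation}\label{Q}
Q=\min_\theta\{\|X\theta-f\|^2+\|\theta\|^2\}+d=\E\|Xb-f\|^2+\E\|b\|^2 .
\end{equation}
The second equality follows by separating $b$ into its mean and its noise.

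The \emph{Gaussian prior} is the model $f=X\beta^*$, where $\beta^*\sim\mathcal N(0,I)$ is independent of $w$. Under this model, $b$ is the posterior mean, its covariance is $X^\top X(X^\top X+I)^{-1}$, and every estimator $\bh$ satisfies
\begin{equation}\label{bayes}
\E\|X(\bh-\beta^*)\|^2=d+\E\|X(\bh-b)\|^2 .
\end{equation}
Moreover, $\E\|b\|^2=d$ and $\E Q=2d$. The \emph{risk inflation} of $N$ is
\[
\Pi(N)=\sup_{n,X}\ \inf_{\hat\eta}\ \frac{\E\|X(\bh(\hat\eta)-\beta^*)\|^2}{d}\ \ge1,
\]
where $\hat\eta$ ranges over all tuning rules based on $(X,y)$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Distance from the ridge fit}
\begin{theorem}\label{t1}
\emph{(i)} Suppose that $\|\beta\|\le N(\beta)\le\rho\|\beta\|$ for all $\beta$. For every $X$ and $y$, the difference $\Delta=\bt_{1/\rho}-b$ satisfies
\begin{equation}\label{track}
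\|X\Delta\|^2\le\frac{\rho-1}{2}\|b\|^2,\qquad
\|X\Delta\|^2+\frac{\|\Delta\|^2}{2\rho}\le(\rho-1)\|b\|^2 .
\end{equation}
\emph{(ii)} For every SLOPE penalty,
\[
\sup_{X,y:\,b\ne0}\ \inf_{\eta\ge0}\frac{\|X(\bh(\eta)-b)\|^2}{\|b\|^2}=\frac{\rho(J_\lambda)-1}{2}.
\]
For each $p$, this quantity is minimized if and only if $\lambda\propto\lambda^{\QS}$.
\end{theorem}

\begin{proof}
First, we prove (i). Put $\nu=1/\rho$, and write $\bt_\nu=tx$ with $t\ge0$ and $N(x)=1$. The optimality condition of \eqref{square} is $X^\top(y-X\bt_\nu)=\nu tu$ for some $u\in\partial N(x)$. Here $\|x\|\le1$, $\|\nu u\|\le1$ and $\ip xu=1$. Since $X^\top X\Delta=b-\nu tu$, we have
\[
\|X\Delta\|^2=\ip{b-\nu tu}{tx-b}=t\ip{b}{x+\nu u}-\nu t^2-\|b\|^2 .
\]
For $0\le\theta<\nu$, it follows that
\begin{align*}
\|X\Delta\|^2+\theta\|\Delta\|^2
&\le t\ip{b}{(1-2\theta)x+\nu u}-(\nu-\theta)t^2-(1-\theta)\|b\|^2\\
&\le\left\{\frac{(1-2\theta)^2+2\nu(1-2\theta)+1}{4(\nu-\theta)}-1+\theta\right\}\|b\|^2,
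\end{align*}
by the Cauchy--Schwarz inequality and maximization over $t$. The choices $\theta=0$ and $\theta=\nu/2$ give \eqref{track}.

Next, we prove the lower bound in (ii). Scale $\lambda$ so that $\min_k\Lambda_k/\sqrt k=1$. Then $\|\lambda\|=\rho:=\rho(J_\lambda)$, and we may assume $\rho>1$. For a minimizing $k$, let $x$ have its first $k$ entries equal to $k^{-1/2}$ and the others zero. Then $\|x\|=J_\lambda(x)=\ip\lambda x=1$. The vector $v=\lambda-x$ is orthogonal to $x$, and $\|v\|^2=\rho^2-1$. Define
\[
a=1+\frac1\rho,\qquad b=ax+\frac v\rho,\qquad \kappa=\ip vb=\rho-\frac1\rho=\frac{\rho-1}{2}\|b\|^2 .
\]
For $0<\varepsilon<1/\kappa$, let $X$ have the two rows $\sqrt\varepsilon\,x^\top$ and $v^\top/\sqrt\kappa$. The vector $(X^\top X+I)b=a(1+\varepsilon)x+av$ equals $X^\top y$ for some $y$, and the ridge estimator for this $y$ is $b$.

Let $\bh$ be any point of the path, and put $s=\ip x\bh$ and $t=\ip v\bh$. Then
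\[
D:=\|X(\bh-b)\|^2=\varepsilon(s-a)^2+(t-\kappa)^2/\kappa,\qquad X^\top r=\alpha x+\alpha'v,
\]
where $\alpha=a-\varepsilon(s-a)$ and $\alpha'=a-t/\kappa$. Suppose that $D\le\kappa$. Then $\alpha\ge a-\sqrt{\varepsilon\kappa}>0$. By \eqref{kkt}, we have $\eta\ge\ip{X^\top r}{x}=\alpha$ and
\[
\alpha s+\alpha't=\eta J_\lambda(\bh)\ge\alpha\ip{\lambda}{\bh}=\alpha(s+t).
\]
Thus $t\le0$ or $\alpha'\ge\alpha$, and in either case $t\le\kappa\sqrt{\varepsilon\kappa}$. Therefore, $D\ge\kappa(1-\sqrt{\varepsilon\kappa})^2$ on the whole path. Letting $\varepsilon\to0$ gives the lower bound. The upper bound is (i), and the last assertion follows from \eqref{nomura}.
\end{proof}

\subsection{Risk and number of groups}
The groups are counted through Stein's identity. The same idea underlies the degrees of freedom formulas for the Lasso \citep{tibshirani2012} and for submodular penalties, including SLOPE \citep{minami2020}. We need a version for \eqref{square}.

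\begin{lemma}\label{l1}
For $N=J_\lambda$, $\nu>0$ and any fixed $f$, we have $\E K(\bt_\nu)\le1+\E\ip{w}{X\bt_\nu}$.
\end{lemma}

\begin{proof}
The map $F(y)=X\bt_\nu$ is $1$-Lipschitz, because the subdifferential of $N^2$ is monotone. Hence $\E\ip w{F(y)}=\E\operatorname{div}F(y)$ \citep{stein1981}.

Let $K=K(\bt_\nu)\ge1$, and let $0<a_1<\dots<a_K$ be the nonzero absolute values of $\bt_\nu$. Fix its signs and ordered groups. On the cone $0\le a_1\le\dots\le a_K$, the fit and the norm are linear functions $Za$ and $\ip la$ of these values. Stationarity gives
\[
(Z^\top Z+\nu ll^\top)a=Z^\top y .
\]
If $Ze=0$ for some $e\neq0$, this equation and $\ip la>0$ imply $\ip le=0$. Moving $a$ along $e$ or $-e$ to the boundary of the cone would then give a solution with fewer groups. Thus $Z$ is injective, and $F(y)=Z(Z^\top Z+\nu ll^\top)^{-1}Z^\top y$. The trace of this matrix is $K-\nu l^\top(Z^\top Z+\nu ll^\top)^{-1}l\ge K-1$. If $K=0$, then $F(y)=0$.

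There are finitely many patterns of signs and ordered groups. On a set where a Lipschitz map agrees with a linear map, their derivatives agree almost everywhere. Therefore, $\operatorname{div}F\ge K-1$ almost everywhere.
\end{proof}

\begin{theorem}\label{t2}
Let $N=J_{\lambda^{\QS}}$ and $\bt=\bt_{1/\rho_p}$. For every $X$ and every fixed $f$,
\[
\E\|X\bt-f\|^2\le\frac{1+\rho_p}{2}\,Q,\qquad \E K(\bt)\le1+d+\sqrt{2\rho_p(\rho_p-1)\,dQ}.
\]
Under the Gaussian prior,
\[
\E\|X(\bt-\beta^*)\|^2\le\frac{1+\rho_p}{2}\,d,\qquad \E K(\bt)\le1+\Bigl\{1+\sqrt{2\rho_p(\rho_p-1)}\Bigr\}d .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{t1}(i) applies with $\rho=\rho_p$. By the Cauchy--Schwarz inequality,
\[
\|X\bt-f\|^2\le\Bigl(\|Xb-f\|+\sqrt{\tfrac{\rho-1}{2}}\,\|b\|\Bigr)^2\le\frac{1+\rho}{2}\bigl(\|Xb-f\|^2+\|b\|^2\bigr).
\]
With \eqref{Q}, this gives the first risk bound. The second follows from \eqref{bayes}, \eqref{track} and $\E\|b\|^2=d$.

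For the groups, put $\theta=1/(2\rho)$ and $H=X(X^\top X+\theta I)^{-1}X^\top$, so that $\tr H\le2\rho d$. By \eqref{track},
\[
\ip w{X\Delta}\le(w^\top Hw)^{1/2}(\|X\Delta\|^2+\theta\|\Delta\|^2)^{1/2}\le(w^\top Hw)^{1/2}\sqrt{\rho-1}\,\|b\|.
\]
Since $\E\ip w{Xb}=d$, Lemma~\ref{l1} yields $\E K(\bt)\le1+d+\{2\rho(\rho-1)d\,\E\|b\|^2\}^{1/2}$ in both models. Finally, $\E\|b\|^2\le Q$ for fixed $f$, and $\E\|b\|^2=d$ under the prior.
\end{proof}

\begin{remark}
For $p\le10^4$, we have $\rho_p\le1.82$. The risk is then at most $1.41$ times the Bayes risk, with at most $1+2.73d$ groups on average. The risk ratio stays below $2$ for all $p\le10^{13}$. In the original units, $\bt$ is the point of the path at which $\eta=(\mu/\rho_p)J_{\lambda^{\QS}}(\bh(\eta))$. The right-hand side is nonincreasing and piecewise linear in $\eta$, so an exact path algorithm finds this point by solving one linear equation.
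\end{remark}

\section{Risk inflation of a general norm}
Theorem~\ref{t1} allows the worst possible response. When the response is random, one badly penalized direction does little harm, and $\rho(N)$ can overstate the loss. This section finds the quantity that takes its place. For $1\le m\le p$, define
\[
R_m=\max_{\dim E=m}\ \min_{z\in E,\ \|z\|=1}N^*(z),\qquad
h(N)=\max_{1\le m\le p}\min\Bigl\{m,\frac{R_m}{R_p}\Bigr\},
\]
where $E$ ranges over subspaces of $\R^p$. Thus $R_m$ is the largest inradius of an $m$-dimensional orthogonal projection of the unit ball of $N$. It decreases from the circumradius $R_1$ to the inradius $R_p$.

\subsection{A bound on the noise}
We use the following inequality of \citet{gordon1985}. If $T\subset\R^n$ is compact and $G$ is a $k\times n$ matrix with independent standard normal entries, then
\begin{equation}\label{gordon}
\E\min_{\|u\|=1}\max_{t\in T}\ip u{Gt}\ge\E\max_{t\in T}\ip wt-\sqrt k\,\max_{t\in T}\|t\| .
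\end{equation}

\begin{lemma}\label{l2}
For every $A\in\R^{n\times p}$ and $1\le m\le p$, there is a random variable $\xi\ge0$ with $\E\xi^2\le9$ such that
\[
\ip w{A\beta}\le\xi\bigl\{\sqrt m\,\|A\beta\|+R_m\|A\|_FN(\beta)\bigr\}\qquad\text{for all }\beta .
\]
\end{lemma}

\begin{proof}
Assume $A\ne0$. Let $T$ be the image under $A$ of the set where the expression in braces is at most one, and put $\xi=\max_{t\in T}\ip wt$. All points of $T$ have norm at most $m^{-1/2}$.

Take $k=2m$ in \eqref{gordon}, and let $W=A^\top G^\top$. The eigenvectors for the $m$ smallest eigenvalues of $W^\top W$ span a subspace on which $\|Wu\|\le\|W\|_F\|u\|/\sqrt m$. This subspace contains a unit vector $u$ with $N^*(Wu)\le R_m\|Wu\|$. Indeed, either $W$ vanishes at one of its unit vectors, or its image has dimension $m$ and the definition of $R_m$ applies. For this $u$,
\[
\max_{t\in T}\ip u{Gt}\le\frac{N^*(Wu)}{R_m\|A\|_F}\le\frac{\|W\|_F}{\sqrt m\,\|A\|_F}.
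\]
Since $\E\|W\|_F^2=2m\|A\|_F^2$, inequality \eqref{gordon} gives $\E\xi\le2\sqrt2$. As a $1$-Lipschitz function of $w$, the variable $\xi$ has variance at most one.
\end{proof}

\subsection{Matching upper and lower bounds}
The lower bound below sets weak directions, which need a large $\eta$, against a strong direction, which needs a small $\eta$. This conflict has been used for the Lasso and other separable penalties \citep{zhang2017,pathak2024}. Its two sides correspond to the noise barrier and the large signal bias of \citet{bellec2018noise}.

\begin{theorem}\label{t3}
Every norm $N$ on $\R^p$ satisfies
\[
c\,h(N)\le\Pi(N)\le C\,h(N).
\]
More precisely, the following statements hold with $h=h(N)$.

\emph{(i)} For every $X$, there is a tuning rule such that $\E\|X\bh-f\|^2\le ChQ$ for every fixed $f$. For SLOPE, the same estimator satisfies $\E K(\bh)\le ChQ$.

\emph{(ii)} If $h\ge C$, there is a design with columns of equal norm and $d\le3$ such that, under the Gaussian prior,
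\[
\Prob\Bigl(\inf_{\eta\ge0}\|X(\bh(\eta)-\beta^*)\|^2\ge ch\Bigr)\ge c .
\]
\end{theorem}

\begin{proof}
The bounds on $\Pi(N)$ follow from (i), (ii), $\E Q=2d$ and $\Pi(N)\ge1$. Scale $N$ so that $R_p=1$. Then $N\le\|\cdot\|\le N^*$.

First, we prove (i). If $d<1/2$, all singular values of $X$ are below one. The path contains $\bh=0$, whose loss is $\|f\|^2\le2f^\top(I+XX^\top)^{-1}f=2(Q-d)$. Assume therefore that $d\ge1/2$. If $p=1$, then $\bt_1=b$ has the required properties. Otherwise, $m=\lfloor h\rfloor+1$ satisfies $m\le p$, $m\le2h$ and $R_m\le h$.

Let $P$ project onto the left singular vectors of $X$ with singular values above one, and put $A=(I-P)X$. Then $\tr P\le2d$ and $\|A\|_F^2\le2d$. Lemma~\ref{l2} gives
\[
\ip w{X\beta}\le U\|X\beta\|+VN(\beta)\quad\text{for all }\beta,
\]
where $U=\|Pw\|+\sqrt m\,\xi$ and $V=h\sqrt{2d}\,\xi$. Define
\[
Z=(U^2+V^2/h)^{1/2},\qquad L(\beta)=\{\|X\beta-f\|^2+hN(\beta)^2\}^{1/2}.
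\]
Then $\E Z^2\le4d+36h+18hd\le94hd$. The minimizer $\theta$ in \eqref{Q} satisfies $L(\theta)^2\le hQ$. Comparing the values of \eqref{square} at $\bt=\bt_h$ and at $\theta$, we obtain
\[
L(\bt)^2-L(\theta)^2\le2\ip w{X(\bt-\theta)}\le2Z\{L(\bt)+L(\theta)\}.
\]
Hence $L(\bt)\le L(\theta)+2Z$, which gives the risk bound. It also gives
\[
\E\ip w{X\bt}=\E\ip w{X(\bt-\theta)}\le2\E[Z\{L(\theta)+Z\}]\le ChQ,
\]
and Lemma~\ref{l1} completes the proof of (i).

Next, we construct the design for (ii). Put $k=\lfloor h/209\rfloor$. There is a $k$-dimensional subspace $E$ on which $N^*\ge h\|\cdot\|$, and there is a unit vector $v$ with $N^*(v)=1$. Let the rows of $F\in\R^{k\times p}$ be an orthonormal basis of $E$, and set
\[
X=\begin{pmatrix}F/\sqrt k\\ \sqrt k\,v^\top\\ a^\top\end{pmatrix}.
\]
The last row equalizes the column norms. If $c_j$ is the squared norm of column $j$ in the first $k+1$ rows, take $a_j=\pm(2\max_ic_i-c_j)^{1/2}$. The unit vector $e=a/\|a\|$ has $e_j^2\le2/p$. By averaging over the signs, we can choose them so that $\ip ev^2\le2/p\le1/2$. The first $k$ rows alone have $d\le1$. Each further row adds at most one by eigenvalue interlacing, so $d\le3$.

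We need to know that the last row can offset only one direction of $E$. Define $q(z)=\min_{\zeta\in\R}N^*(z+\zeta e)$, and let $z_0$ minimize $q$ on the unit sphere of $E$. We claim that
\begin{equation}\label{quot}
q(z)\ge\frac h2\dist(z,\R z_0)\qquad\text{for }z\in E .
\end{equation}
Take $\|z\|=1$, and let $\zeta$ and $\zeta_0$ attain $q(z)$ and $q(z_0)$. If both are zero, then $q(z)\ge h$. Otherwise, \eqref{quot} follows from
\begin{align*}
h\max(|\zeta|,|\zeta_0|)\dist(z,\R z_0)&\le h\|\zeta_0z-\zeta z_0\|\\
&\le N^*(\zeta_0z-\zeta z_0)\le(|\zeta_0|+|\zeta|)\,q(z).
\end{align*}

Let a prime denote the first $k$ coordinates of a vector in $\R^{k+2}$. Consider the event
\begin{gather*}
1\le|\ip v{\beta^*}|\le2,\qquad|\ip e{\beta^*}|\le\tfrac14,\\
\|F\beta^*\|\le k,\qquad\|w\|\le2\sqrt k,\qquad\dist(F^\top w',\R z_0)\ge\tfrac12\sqrt k .
\end{gather*}
The first line has probability bounded away from zero, because $\ip ev^2\le1/2$. The probability of the second line tends to one as $k\to\infty$. Thus the event has probability at least $c$ when $h\ge C$.

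On this event, suppose that $D=X(\bh(\eta)-\beta^*)$ satisfies $\|D\|\le\sqrt k/4$ for some $\eta$. The residual $r=w-D$ has $\|r\|\le3\sqrt k$, and
\[
X^\top r=z+\alpha v+\zeta e,\qquad z=F^\top r'/\sqrt k,\qquad|\alpha|\le3k,
\]
for some $\zeta\in\R$. Here $\|z\|\le3$ and $\dist(z,\R z_0)\ge1/4$. By \eqref{kkt} and \eqref{quot},
\begin{equation}\label{etalow}
\eta\ge h/8-3k .
\end{equation}
Since $\|X^\top r\|\le\eta$, we also have $|\zeta|\le\eta+6k$. Moreover, $N(\bh)\ge|\ip v\bh|\ge3/4$. Hence \eqref{kkt} gives
\begin{align*}
\tfrac34\eta\le\ip r{X\bh}&=\ip rD+\ip z{\beta^*}+\alpha\ip v{\beta^*}+\zeta\ip e{\beta^*}\\
&\le k+3k+6k+\tfrac14(\eta+6k).
\end{align*}
Thus $\eta\le23k$, and \eqref{etalow} yields $h\le208k$, a contradiction. On the event, the loss therefore exceeds $k/16$ for every $\eta$.
\end{proof}

\section{Optimality of quasi-spherical OSCAR}
This section evaluates the risk inflation of each SLOPE weight sequence and then finds the smallest possible value, including its leading constant.

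\subsection{Comparison of regularization sequences}
\begin{corollary}\label{c1}
Up to universal constant factors,
\[
\Pi(J_\lambda)\asymp\max_{1\le k\le p}\min\Bigl\{k,\frac{\|\lambda\|\sqrt k}{\Lambda_k}\Bigr\}.
\]
\end{corollary}

\begin{proof}
We have $R_p=1/\|\lambda\|$. Let $\dim E=m$. An extreme point $z$ of $E\cap[-1,1]^p$ has at least $m$ coordinates equal to $\pm1$. For $k\le m$, this gives
\[
T_k(z)/\Lambda_k=k/\Lambda_k\le m/\Lambda_m\le\|z\|\sqrt m/\Lambda_m .
\]
For $k\ge m$, we use $T_k(z)\le\sqrt k\|z\|$. Hence $R_m\le\max_{k\ge m}\sqrt k/\Lambda_k$.

Conversely, $\R^k$ has a subspace of dimension $\lceil k/2\rceil$ on which $\|z\|_1\ge c\sqrt k\|z\|$ \citep{kashin1977}. Hence $R_{\lceil k/2\rceil}\ge c\sqrt k/\Lambda_k$. Theorem~\ref{t3} now gives the result.
\end{proof}

Table~\ref{tab} applies this formula. For OSCAR, we have $\Lambda_k\asymp k\lambda_1$ and $\|\lambda\|\asymp\sqrt p\,\lambda_1$, whatever the ratio of its two parameters. For the Benjamini--Hochberg weights $\lambda_i=\Phi^{-1}(1-qi/(2p))$ with fixed $q\in(0,1)$, we have $\Lambda_k\asymp k\sqrt{\log(ep/k)}$ and $\|\lambda\|\asymp\sqrt p$. The first two rows show that $\rho(N)$ alone does not determine the order of $\Pi(N)$.

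\begin{table}[htbp]
\caption{Orders of the ratio of the radii and of the risk inflation.}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Regularization sequence & $\rho(J_\lambda)$ & $\Pi(J_\lambda)$\\
\midrule
$L_\infty$ penalty & $p^{1/2}$ & $p^{1/2}$\\
OSCAR & $p^{1/2}$ & $p^{1/3}$\\
Benjamini--Hochberg & $(p/\log p)^{1/2}$ & $(p/\log p)^{1/3}$\\
QS-OSCAR & $(\log p)^{1/2}$ & $(\log p)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The smallest risk inflation}
For a standard normal variable $g$, define
\begin{equation}\label{gamma}
\gamma=\max_{t\ge0}\frac{\E[\,|g|\,1\{|g|>t\}]}{\sqrt{\Prob(|g|>t)}}\approx0.90 .
\end{equation}
The number $1-\gamma^2$ is the distortion of the best three-level quantizer of $g$ \citep{max1960}.

\begin{theorem}\label{t4}
As $p\to\infty$, both $\Pi(J_{\lambda^{\QS}})$ and $\inf_\lambda\Pi(J_\lambda)$ equal
\[
\Bigl(\frac\gamma2+o(1)\Bigr)\rho_p=\Bigl(\frac\gamma4+o(1)\Bigr)\sqrt{\log p}.
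\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Write $J=J_{\lambda^{\QS}}$ and $\rho=\rho_p$. If $d<1/2$, the zero estimator has risk at most $2d$, so assume $d\ge1/2$. Fix $\varepsilon\in(0,1)$. All $o(1)$ terms in this part are uniform in $X$.

Put $\delta=\rho^{-1/4}$, and let $z$ be the projection of $b$ onto the eigenvectors of $X^\top X$ with eigenvalues at most $\delta^2$. Then $z$ and $b-z$ are independent centered Gaussian vectors, and the covariance of $z$ is at most $\delta^2I$. Choose $\hat\eta=J^*(z)$, and put $\Delta=\bh(\hat\eta)-b$. From $X^\top X\Delta=b-X^\top r$ and \eqref{kkt}, we obtain
\begin{align*}
\|X\Delta\|^2&\le\ip{b-z}{\Delta}+\ip z\bh-\|z\|^2-\hat\eta J(\bh)+\hat\eta J(b)\\
&\le\delta^{-1}\|b\|\,\|X\Delta\|+J^*(z)J(b).
\end{align*}
Thus $\|X\Delta\|\le\|b\|/\delta+\{J^*(z)J(b)\}^{1/2}$, where $\E\|b\|^2/\delta^2=\sqrt\rho\,d$. By \eqref{bayes}, it suffices to prove that
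\begin{equation}\label{goal}
\E[J^*(z)J(b)]\le\{\gamma/2+C\varepsilon+o(1)\}\rho d .
\end{equation}

Let $\sigma_i^2=\E z_i^2$. Partition the coordinates with $\sigma_i>0$ into the classes $S_j=\{i:2^{j-1}<\sigma_i\le2^j\}$, $j\in\mathbb Z$. Call a class heavy if its total variance exceeds $\varepsilon^2d$. There are at most $\varepsilon^{-2}$ heavy classes. Let $S$ be their union and $a=\sum_{i\in S}\sigma_i^2\le d$. We write $z_S$ for $z$ with the coordinates outside $S$ set to zero.

First, we bound $J^*(z)$. For every vector $x$ and every $\tau>0$,
\begin{equation}\label{topk}
T_k(x)\le k\tau+\sum_i(|x_i|-\tau)_+ .
\end{equation}
With $\pi=\Prob(|g|>t)$, definition \eqref{gamma} gives $\E(|g|-t)_+\le\gamma\sqrt\pi-t\pi\le\gamma^2/(4t)$. Hence $\E(|z_i|-\tau)_+\le\gamma^2\sigma_i^2/(4\tau)$. Optimizing over $\tau$ in \eqref{topk} yields $\E T_k(z_S)\le\gamma\sqrt{ka}$. For the other coordinates, we use
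\[
\E(|z_i|-\tau)_+\le\frac{\sigma_i^2}{\tau}\min\Bigl\{\frac{\tau}{\sigma_i},\frac{3\sigma_i^2}{\tau^2}\Bigr\}.
\]
The last factor decays geometrically in $j$ on both sides of $2^j=\tau$. The sum over $i\notin S$ is therefore at most $C\varepsilon^2d/\tau$, and $\E T_k(z-z_S)\le C\varepsilon\sqrt{kd}$.

Restricting the maximum in $J^*(z)=\max_kT_k(z)/\sqrt k$ to the values $k=\min\{p,\lfloor(1+\varepsilon)^j\rfloor\}$, $j\ge0$, loses a factor of at most $\sqrt{1+\varepsilon}$. There are $O(\varepsilon^{-1}\log p)$ such values. Each $T_k(z)/\sqrt k$ is a $\delta$-Lipschitz function of a standard Gaussian vector, and $\delta\sqrt{\log\log p}\to0$. Gaussian concentration and a union bound give
\begin{equation}\label{dualb}
\{\E J^*(z)^2\}^{1/2}\le\gamma\sqrt a+C\varepsilon\sqrt d+o(1).
\end{equation}

Next, we bound $J(b)$. Since $\lambda_i^{\QS}\le i^{-1/2}$, H\"older's inequality gives $J(z_{S_j})\le C|S_j|^{1/4}\|z_{S_j}\|_4$. Consequently,
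\[
\E J(z_{S_j})^2\le C|S_j|4^j\le C\sum_{i\in S_j}\sigma_i^2 .
\]
Summing over the heavy classes by the triangle inequality, we get $\{\E J(z_S)^2\}^{1/2}\le C\sqrt d/\varepsilon$. By independence, $\E\|b-z_S\|^2=d-a$. Therefore,
\begin{equation}\label{primalb}
\{\E J(b)^2\}^{1/2}\le\rho\sqrt{d-a}+C\sqrt d/\varepsilon .
\end{equation}
Multiplying \eqref{dualb} and \eqref{primalb} and using $\sqrt{a(d-a)}\le d/2$ proves \eqref{goal}.

\medskip
\emph{Lower bound.} Let $\lambda$ depend on $p$ arbitrarily, and fix an integer $k$. Constants in $O(\cdot)$ may depend on $k$. Put $m=\lceil\log p\rceil$ and $M=m^8$. Scale $\lambda$ so that
\[
\min_{M\le j\le p/M}\Lambda_j/\sqrt j=1,
\]
and let $j_0$ attain this minimum. Let $t_0$ attain \eqref{gamma}, and put $\ell=\lceil j_0/\Prob(|g|>t_0)\rceil$. The design consists of a weak block of rows $A\in\R^{m\times p}$ and a strong block $B\in\R^{k\times p}$.

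First, we construct $A$. Half-spaces in $\R^m$ have VC dimension $m+1=o(\ell)$. Apply the uniform law of large numbers of \citet{vapnik1971} to $\ell$ independent uniform points on the sphere. It provides unit vectors $\theta_1,\dots,\theta_\ell\in\R^m$ such that the empirical distribution function of the numbers $\sqrt m\ip{\theta_j}{u}$ converges to $\Phi$, uniformly over unit vectors $u$. By Fatou's lemma for the quantile functions, the sum of the $j_0$ largest absolute values of these numbers is at least
\[
(1-o(1))\,\ell\,\E[\,|g|\,1\{|g|>t_0\}]=(\gamma-o(1))\sqrt{j_0\ell}.
\]
Let the first $\ell$ columns of $A$ be $\sqrt{k/\ell}\,\theta_j$, and let the others be zero. Then $\|A\|_F^2=k$, and
\begin{equation}\label{weak}
J_\lambda^*(A^\top u)\ge\frac{T_{j_0}(A^\top u)}{\sqrt{j_0}}\ge(\gamma-o(1))\sqrt{k/m}\,\|u\|\qquad\text{for all }u .
\end{equation}

Next, we construct $B$. Let $v$ list the numbers $\lambda_i^{\QS}$ with
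\[
M^2<i\le p/M^2,\qquad i\notin(\ell/M,\ell M].
\]
Then $\|v\|^2=\rho_p^2-O(\log M)\sim\rho_p^2$. Put $s=\gamma\|v\|$. The rows of $B$ are $k$ copies of $\sqrt s\,v^\top/\|v\|$, placed on disjoint sets of columns not used by $A$. There are enough columns, since $\ell+kp/M^2=o(p)$. The resulting design has $d\le2k$.

Let $\bh$ be any point of the path whose loss $\|X(\bh-\beta^*)\|^2$ is at most $sk$. Subscripts $A$ and $B$ on $y$, $w$ and $r$ denote the two blocks of rows. The $o_{\Prob}(1)$ terms below do not depend on $\eta$. Since $s=O(\sqrt m)$, we have $\|r_A\|\ge\|w_A\|-\sqrt{sk}=(1-o_{\Prob}(1))\sqrt m$. Setting coordinates to zero does not increase $J^*_\lambda$, so \eqref{kkt} and \eqref{weak} imply
\begin{equation}\label{etasharp}
\eta\ge J_\lambda^*(A^\top r_A)\ge(\gamma-o(1))\sqrt{k/m}\,\|r_A\|\ge(\gamma-o_{\Prob}(1))\sqrt k .
\end{equation}
We work on the event, of probability tending to one, where the last bound is positive. For a unit vector $e\in\R^k$, define
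\[
u_A=\frac{A^\top r_A}{\eta},\qquad u_B=\frac{\|v\|}{\sqrt s}B^\top e .
\]
The key step is to show that these vectors, which occupy different scales, satisfy
\begin{equation}\label{sep}
J_\lambda^*(u_A+u_B)\le1+O(m^{-3/2}).
\end{equation}
By \eqref{etasharp}, we have $T_i(u_A)\le\Lambda_i$ for all $i$, and $\|u_A\|_\infty=O(\sqrt{m/\ell})$. The vector $u_B$ consists of the blocks $e_1v,\dots,e_kv$. Any $j$ entries of $v$ sum to at most $\sqrt j$, so the Cauchy--Schwarz inequality gives $T_i(u_B)\le\sqrt i$. There are four cases.
\begin{itemize}
\item If $i<M$, then $T_i(u_B)\le i/M$, whereas $\Lambda_i\ge i\Lambda_M/M\ge i/\sqrt M$.
\item If $i>p/M$, then $T_i(u_B)\le\|u_B\|_1\le\sqrt{kp}/M$, whereas $\Lambda_i\ge\lfloor p/M\rfloor^{1/2}$.
\item If $M\le i\le p/M$ and $i\in[\ell/\sqrt M,\ell\sqrt M]$, then separating the entries of $v$ on the two sides of the omitted range gives
\[
T_i(u_B)\le\sqrt{k\ell/M}+i/\sqrt{\ell M}=O(M^{-1/4})\Lambda_i .
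\]
\item For the remaining $i$, we have $T_i(u_B)\le\sqrt i\le\Lambda_i$ and
\[
T_i(u_A)\le\min(i,\ell)\|u_A\|_\infty=O(\sqrt m\,M^{-1/4})\Lambda_i .
\]
\end{itemize}
In each case, $T_i(u_A)+T_i(u_B)\le\{1+O(m^{-3/2})\}\Lambda_i$, which proves \eqref{sep}.

Finally, pair $\eta(u_A+u_B)$ with $\bh$. By \eqref{sep} and \eqref{kkt},
\[
\ip{r_A}{A\bh}+\frac{\eta\|v\|}{\sqrt s}\ip e{B\bh}\le\{1+O(m^{-3/2})\}\ip r{X\bh}.
\]
Here $0\le\ip r{X\bh}\le\|y\|^2/4$ and $\E\|y\|^2=O(m)$. Cancel $\ip{r_A}{A\bh}$, choose $e$ in the direction of $B\bh$, and use \eqref{etasharp} and $s=\gamma\|v\|$. This gives
\[
(1-o_{\Prob}(1))\sqrt{sk}\,\|B\bh\|\le\|y_B\|\,\|B\bh\|-\|B\bh\|^2+o_{\Prob}(1).
\]
Write $B\beta^*=\sqrt s\,G$ with $G\sim\mathcal N(0,I_k)$. Since $y_B=\sqrt s\,G+O_{\Prob}(1)$, the last inequality yields $\|B\bh\|\le\sqrt s\{(\|G\|-\sqrt k)_++o_{\Prob}(1)\}$. Consequently,
\[
\|X(\bh-\beta^*)\|\ge\|B\beta^*\|-\|B\bh\|\ge\sqrt s\{\min(\|G\|,\sqrt k)-o_{\Prob}(1)\}.
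\]
Points with loss above $sk$ also satisfy this lower bound on the loss, so it holds on the whole path. By bounded convergence, $d\le2k$ and $s\sim\gamma\rho_p$,
\[
\liminf_{p\to\infty}\frac{\Pi(J_\lambda)}{\rho_p}\ge\frac\gamma2\,\E\min\Bigl\{\frac{\|G\|^2}{k},1\Bigr\}.
\]
Letting $k\to\infty$ completes the proof.
\end{proof}

\section{Conclusion}
For every design, the path of QS-OSCAR contains an explicitly specified point whose risk is within a factor $(1+\rho_p)/2$ of the Bayes risk of ridge regression. The expected number of groups at that point is controlled by the ridge degrees of freedom. Among SLOPE penalties, QS-OSCAR is the unique minimizer of the worst-case distance from the ridge fit in each dimension, and it asymptotically minimizes the worst-case risk ratio. For an arbitrary norm, that ratio is of order $h(N)$.

These results concern prediction at the observed design points. For a fixed signal, the benchmark is the oracle bound $Q$, which can exceed the exact ridge risk. The lower bounds cover every choice of $\eta$, including choices that use the true coefficients, but they do not cover estimators refitted after the groups are selected. Whether the selected groups recover a true grouping is a separate question, which requires assumptions on the signal.

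\begin{thebibliography}{}

\bibitem[Ali et~al., 2019]{ali2019}
Ali, A., Kolter, J.~Z., and Tibshirani, R.~J. (2019), ``A continuous-time view of early stopping for least squares regression,'' {\em Proceedings of Machine Learning Research}, 89, 1370--1378.

\bibitem[Bellec, 2018]{bellec2018noise}
Bellec, P.~C. (2018), ``The noise barrier and the large signal bias of the Lasso and other convex estimators,'' {\em arXiv:1804.01230}.

\bibitem[Bellec et~al., 2018]{bellec2018slope}
Bellec, P.~C., Lecu\'e, G., and Tsybakov, A.~B. (2018), ``Slope meets Lasso: improved oracle bounds and optimality,'' {\em Annals of Statistics}, 46(6B), 3603--3642.

\bibitem[Bogdan et~al., 2015]{bogdan2015}
Bogdan, M., van~den Berg, E., Sabatti, C., Su, W., and Cand\`es, E.~J. (2015), ``SLOPE---adaptive variable selection via convex optimization,'' {\em Annals of Applied Statistics}, 9(3), 1103--1140.

\bibitem[Bondell and Reich, 2008]{bondell2008}
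Bondell, H.~D., and Reich, B.~J. (2008), ``Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR,'' {\em Biometrics}, 64(1), 115--123.

\bibitem[Dhillon et~al., 2013]{dhillon2013}
Dhillon, P.~S., Foster, D.~P., Kakade, S.~M., and Ungar, L.~H. (2013), ``A risk comparison of ordinary least squares vs ridge regression,'' {\em Journal of Machine Learning Research}, 14, 1505--1511.

\bibitem[Dupuis and Tardivel, 2024]{dupuis2024}
Dupuis, X., and Tardivel, P. (2024), ``The solution path of SLOPE,'' {\em Proceedings of Machine Learning Research}, 238, 775--783.

\bibitem[Figueiredo and Nowak, 2014]{figueiredo2014}
Figueiredo, M.~A.~T., and Nowak, R.~D. (2014), ``Sparse estimation with strongly correlated variables using ordered weighted $\ell_1$ regularization,'' {\em arXiv:1409.4005}.

\bibitem[Gordon, 1985]{gordon1985}
Gordon, Y. (1985), ``Some inequalities for Gaussian processes and applications,'' {\em Israel Journal of Mathematics}, 50(4), 265--289.

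\bibitem[Kashin, 1977]{kashin1977}
Kashin, B.~S. (1977), ``Diameters of some finite-dimensional sets and classes of smooth functions,'' {\em Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 41(2), 334--351.

\bibitem[Max, 1960]{max1960}
Max, J. (1960), ``Quantizing for minimum distortion,'' {\em IRE Transactions on Information Theory}, 6(1), 7--12.

\bibitem[Minami, 2020]{minami2020}
Minami, K. (2020), ``Degrees of freedom in submodular regularization: a computational perspective of Stein's unbiased risk estimate,'' {\em Journal of Multivariate Analysis}, 175, 104546.

\bibitem[Nomura, 2020]{nomura2020}
Nomura, S. (2020), ``An exact solution path algorithm for SLOPE and quasi-spherical OSCAR,'' {\em arXiv:2010.15511}.

\bibitem[Pathak and Ma, 2024]{pathak2024}
Pathak, R., and Ma, C. (2024), ``On the design-dependent suboptimality of the Lasso,'' {\em arXiv:2402.00382}.

\bibitem[Schneider and Tardivel, 2022]{schneider2022}
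Schneider, U., and Tardivel, P. (2022), ``The geometry of uniqueness, sparsity and clustering in penalized estimation,'' {\em Journal of Machine Learning Research}, 23(331), 1--36.

\bibitem[Stein, 1981]{stein1981}
Stein, C.~M. (1981), ``Estimation of the mean of a multivariate normal distribution,'' {\em Annals of Statistics}, 9(6), 1135--1151.

\bibitem[Su and Cand\`es, 2016]{su2016}
Su, W., and Cand\`es, E.~J. (2016), ``SLOPE is adaptive to unknown sparsity and asymptotically minimax,'' {\em Annals of Statistics}, 44(3), 1038--1068.

\bibitem[Tibshirani and Taylor, 2012]{tibshirani2012}
Tibshirani, R.~J., and Taylor, J. (2012), ``Degrees of freedom in lasso problems,'' {\em Annals of Statistics}, 40(2), 1198--1232.

\bibitem[Vapnik and Chervonenkis, 1971]{vapnik1971}
Vapnik, V.~N., and Chervonenkis, A.~Ya. (1971), ``On the uniform convergence of relative frequencies of events to their probabilities,'' {\em Theory of Probability and Its Applications}, 16(2), 264--280.

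\bibitem[Wang et~al., 2019]{wang2019}
Wang, S., Weng, H., and Maleki, A. (2019), ``Does SLOPE outperform bridge regression?'' {\em arXiv:1909.09345}.

\bibitem[Zeng and Figueiredo, 2014]{zeng2014}
Zeng, X., and Figueiredo, M.~A.~T. (2014), ``The ordered weighted $\ell_1$ norm: atomic formulation, projections, and algorithms,'' {\em arXiv:1409.4271}.

\bibitem[Zhang et~al., 2017]{zhang2017}
Zhang, Y., Wainwright, M.~J., and Jordan, M.~I. (2017), ``Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators,'' {\em Electronic Journal of Statistics}, 11(1), 752--799.

\end{thebibliography}
\end{document}
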